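# Intervention Target Estimation in Linear Models without Common Units

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the recovery of unknown soft intervention targets in a linear structural equation model (SEM) when the observational and interventional datasets share no common scale. Every variable may be multiplied by its own unknown gain in each dataset, so that in effect only two correlation matrices are available. Precision differences and the usual invariance tests are then invalid. We determine exactly what remains identifiable. For arbitrary edge weights and almost all noise variances at the targets, a non-intervened node can be recognized if and only if it has a non-intervened parent, child, or sibling. The causal graph is unknown, and faithfulness is not assumed. The key fact is that a scale-free equation between two regressions certifies that both are invariant in the unobserved true units. It yields an algorithm that runs in polynomial time for any fixed number of targets and also recovers every identifiable gain ratio. We characterize the resulting Markov equivalence classes and give finite-sample guarantees, which for Gaussian models extend to unknown monotone distortions of all variables.

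## 1 Introduction

An intervention changes a few mechanisms of a causal system and leaves the others intact. Its targets are therefore usually located by comparing regressions across two datasets. The CITE algorithm of Varıcı, Shanmugam, Sattigeri, and Tajer [1] does this with the diagonals of precision matrices. A target is a node whose noise variance changes, and a node is cleared if its diagonal precision entry is unchanged on some subset of the variables.

This comparison presumes that both datasets use the same units. However, perturbed and control cells may be processed in different batches [11], sensors drift, and datasets are often standardized separately. The consequences for CITE are severe. On standardized data, its first step clears every candidate, and it returns no targets. Under generic gains, no diagonal entry is invariant, and it returns all nodes. This raises the question: *can a change of noise variance be told apart from a change of units?*

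We allow all $p$ gains to change at once, and we assume that no variable is known to be calibrated or non-intervened. Our approach is to follow one diagonal precision entry in both datasets as variables are added one at a time. This traces a polygonal path in the plane. Gains stretch the two axes, which destroys equality of coordinates but keeps parallel segments parallel. We prove that, generically, two parallel segments of finite positive slope can only come from two invariant regressions. The contributions are as follows:

- We identify, from two correlation matrices, every non-intervened node that has a non-intervened parent, child, or sibling. We show that no other node can be cleared. In particular, if every non-target has a non-target neighbor, the target set is recovered exactly.
- We give an algorithm that is polynomial in $p$ for any fixed number of targets, whatever the degrees. It also separates the gains from the true changes in variance wherever this is possible.
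- We characterize when two intervened models are indistinguishable, and we give an estimator whose sample size is logarithmic in $p$.

## 2 Related work

**Target estimation with common units:** The closest work is [1], whose intervention model we adopt. Invariant causal prediction [2], difference-graph methods [3, 4, 7], and structure learning with unknown targets [5, 6, 8] also compare or pool regressions across datasets. The latent-variable model of [9] permits an unknown linear measurement map, but requires the same map in all environments. Suhr et al. [10] distinguish measurement anomalies from mechanism anomalies. Their anomalies are sparse replacements of individual values, and their analysis conditions on a given graph. Here every measurement changes and the graph is unknown.

**Inference without scales:** It is classical that covariance constraints need not transfer to correlations [12], and the sensitivity of structure learning to standardization is documented in [13]. Differential networks can be defined through partial correlations [14], which are scale-free. Section 5 shows that a target can be identifiable even though every nonzero partial correlation changes. Blind calibration [15] recovers gains using a known signal subspace. We are not aware of an earlier characterization of identifiable targets under unrestricted, environment-specific gains.

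**Ideas used here:** Scoring variable orders follows [16], and counting unchanged mechanisms follows [5, 17]. Repeatedly discarding invariant nodes follows [1, 4]. Rank-based estimation of latent correlations is taken from [18].

## 3 Problem definition

For $\ell\in\{1,2\}$, consider the linear SEM
$$X^{(\ell)}=B^{(\ell)\top}X^{(\ell)}+\epsilon^{(\ell)}$$
on the nodes $[p]$. The noise terms are uncorrelated and have standard deviations $\sigma^{(\ell)}_i>0$. The graph $\mathcal G$ contains $i\to j$ when $B^{(\ell)}_{ij}\neq0$ for some $\ell$, and it is a directed acyclic graph (DAG). The *family* of $j$ is $\mathrm{Fa}(j)\triangleq\{j\}\cup\mathrm{Pa}(j)$, and $\mathrm{Fa}(A)\triangleq\bigcup_{j\in A}\mathrm{Fa}(j)$. Let $\Sigma^{(\ell)}$ be the covariance of $X^{(\ell)}$. Let $\Theta^{(\ell)}_S$ be the inverse of $\Sigma^{(\ell)}_{S,S}$, padded with zeros to size $p\times p$, with $\Theta_\emptyset^{(\ell)}=0$.

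**Soft intervention model.** As in [1], the target set is $\mathcal I\triangleq\{i:\sigma_i^{(1)}\ne\sigma_i^{(2)}\}$. Weights into targets may change arbitrarily, and all other equations are shared. We write $S_\Delta\triangleq\mathrm{Fa}(\mathcal I)$ and $p_\Delta\triangleq|S_\Delta|$.

**Measurement model.** The recorded variables are
$$Y_i^{(\ell)}=\lambda_i^{(\ell)}X_i^{(\ell)}+\mu_i^{(\ell)},$$
with unknown nonzero gains $\lambda_i^{(\ell)}$ and unknown offsets $\mu_i^{(\ell)}$. The gains may depend on the SEM parameters, as they do under standardization. The *gain ratio* of node $i$ is $g_i\triangleq(\lambda_i^{(1)}/\lambda_i^{(2)})^2$.

A non-target is *linked* if its family meets the family of another non-target. Equivalently, it has a non-intervened parent, child, or sibling, where siblings are nodes with a common parent. That parent may be a target. We denote the set of linked nodes by $\mathcal L$ and define
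$$\bar{\mathcal I}\triangleq[p]\setminus\mathcal L\ \supseteq\ \mathcal I .$$
We will show that $\bar{\mathcal I}$ is exactly the identifiable version of $\mathcal I$.

## 4 Algorithm and main results

The algorithm searches for a variable order in which as many regressions as possible confirm one another. We describe the underlying test first and then the three steps. All proofs are in Appendix A.

**Matching precision increments.** A *regression* is a pair $(j,S)$ with $j\in S$. It stands for regressing $j$ on $S\setminus j$, and we call $j$ its *pivot*. Its *increment* at node $i$ is
$$q^{(\ell)}_{j,S}(i)\triangleq[\Theta^{(\ell)}_S]_{ii}-[\Theta^{(\ell)}_{S\setminus j}]_{ii}\ \ge0 .$$
Two regressions $(j,S)$ and $(j',S')$ are *nested* if $S\subseteq S'\setminus j'$ or $S'\subseteq S\setminus j$. Two nested regressions *match* if there is a node $i$ at which all four increments are positive and
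$$D\triangleq q^{(1)}_{j,S}(i)\,q^{(2)}_{j',S'}(i)-q^{(2)}_{j,S}(i)\,q^{(1)}_{j',S'}(i) \tag{1}$$
vanishes. The increments of the recorded data are $\tilde q^{(\ell)}(i)=q^{(\ell)}(i)/(\lambda_i^{(\ell)})^2$. Hence, matches can be tested without knowing the gains.

An order $\pi$ of $[p]$ defines $p$ pairwise nested regressions, one for each node on its predecessors. Let $M(\pi)$ be the set of nodes whose regression matches another regression of $\pi$.

**Step 1: Peeling.** For $S\subseteq[p]$, let $C(S)$ consist of the nodes $j\in S$ such that

1. $(j,S)$ matches $(j',S\setminus j)$ for some $j'$, or
2. $j$ is uncorrelated with all of $S\setminus j$ in both datasets.

To *peel* $S$, we delete the nodes of $C(S)$ in any order, and repeat until $C(S)$ is empty. Peeling $[p]$ leaves at most $2p_\Delta$ nodes.

**Step 2: Branching.** A *move* deletes one node, or two nodes in sequence, and then peels. Given an upper bound $k\ge|\mathcal I|$, we try all sequences of at most $k$ moves. Each sequence that deletes all nodes gives a candidate order, namely the reverse of the order of deletion, including the deletions in Step 1. If no bound is known, the number of nodes left by Step 1 can serve as $k$.

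**Step 3: Scoring.** We choose a candidate $\pi$ that maximizes $|M(\pi)|$ and clear the nodes of $M(\pi)$.

> **Algorithm 1: Target estimation without common units**
>
> **Input:** the two recorded covariance matrices and $k$
> 1. Peel $[p]$.
> 2. Form the candidate orders from all sequences of at most $k$ moves.
> 3. Select a candidate $\pi$ with the largest $|M(\pi)|$.
> 4. For each matched regression of $\pi$ with positive increments at $i$, set $\hat g_i=\tilde q^{(2)}(i)/\tilde q^{(1)}(i)$.
>
> **Return** $[p]\setminus M(\pi)$, the ratios $\hat g_i$, and $\pi$

**Example 1.** The running example of [1] has edges $1\to3$, $3\to4$, $2\to4$, $2\to5$, $4\to5$ and targets $\{3,5\}$. The non-target families are $\{1\}$, $\{2\}$, and $\{2,3,4\}$. Hence, $\mathcal L=\{2,4\}$ and $\bar{\mathcal I}=\{1,3,5\}$. Node 1 cannot be cleared, because a change in its variance can be absorbed by its gain and by the weight of $1\to3$.

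### 4.1 Consistency of $\bar{\mathcal I}$ recovery

Some genericity is necessary, since doubling all noise variances has the same effect as changing all gains. Fix the weights and the non-target variances. Each of the finitely many determinants (1) is then a rational function of the $2|\mathcal I|$ target variances.

**Assumption 1 (Generic target variances).** Every determinant (1) that vanishes at the true target variances vanishes for all target variances.

For *every* choice of weights and non-target variances, this holds outside the zero set of a nonzero polynomial. It does not involve the gains, and it permits exact path cancellations.

To state what a match implies, define the *residual* of a regression and the noise vectors by
$$r^{(\ell)}_{j,S}\triangleq\frac{\Theta_S^{(\ell)}\mathbf e_j}{\sqrt{[\Theta_S^{(\ell)}]_{jj}}},\qquad a_j^{(\ell)}\triangleq\frac{(\mathrm{Id}-B^{(\ell)})\mathbf e_j}{\sigma_j^{(\ell)}} .$$
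They are the coefficient vectors of the standardized regression error and of the standardized noise. For $j\notin\mathcal I$, the vector $a_j$ does not depend on $\ell$. Let $N\triangleq\operatorname{span}\{a_j:j\notin\mathcal I\}$. A regression is *clean* if $r^{(1)}_{j,S}=r^{(2)}_{j,S}\in N$. Its coefficients and error variance are then invariant in the true units.

**Proposition 1.** Under Assumption 1, two nested regressions match if and only if both are clean and their residuals have intersecting supports.

The proposition concerns arbitrary subsets, so the test remains valid when some variables are unobserved. Its proof varies one target variance. A match forces a product of four linear polynomials to be a square, and nesting determines how their roots must pair up.

**Theorem 1 (Identifiability).** Under Assumption 1, $\max_\pi|M(\pi)|=|\mathcal L|$, and every maximizing order satisfies $M(\pi)=\mathcal L$. For such an order, line 4 of Algorithm 1 defines $\hat g_i$ exactly for $i\in\mathrm{Fa}(\mathcal L)$, and $\hat g_i=g_i$.

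For standardized data, $g_i=\operatorname{Var}X_i^{(2)}/\operatorname{Var}X_i^{(1)}$. Thus, the correlations determine how much the discarded variances of these nodes changed.

**Theorem 2 (Consistency and complexity).** Under Assumption 1 and given the population covariances, Algorithm 1 finds an order that maximizes $|M(\pi)|$ over all orders. It therefore returns $\bar{\mathcal I}$ and $(g_i)_{i\in\mathrm{Fa}(\mathcal L)}$. It uses $O\big(p^3+p\,(2p_\Delta)^{2k+3}\big)$ arithmetic operations.

For comparison, CITE can examine $2^p$ subsets even with common units and two targets. This happens when every other node is a child of the first target and a parent of the second. CITE can be faster when its equivalence classes are small.

### 4.2 $\bar{\mathcal I}$-Markov equivalence

Let $j$ be an unlinked non-target. Multiply $X^{(2)}_i$ by $c>0$ for all $i\in\mathrm{Fa}(j)$, and divide the corresponding gains by $c$. The recorded data are unchanged, as are the equations of all other non-targets. Yet $\sigma_j^{(2)}$ has been multiplied by $c$. The next theorem shows that unlinked nodes are the only source of additional ambiguity about the graph and the targets.

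Two DAGs are *$T$-Markov equivalent* if they have the same skeleton and v-structures after a new root is joined to every node of $T$ [1, 19]. Equivalently, they are Markov equivalent and agree on each edge with exactly one endpoint in $T$. Let $\mathcal R(\mathcal G,\mathcal I)$ be the closure, among positive definite pairs, of the set of recorded covariance pairs generated by $(\mathcal G,\mathcal I)$ over all parameters and gains.

**Theorem 3 (Equivalence).**

1. $\mathcal R(\mathcal G,\mathcal I)=\mathcal R(\mathcal G',\mathcal I')$ if and only if $\bar{\mathcal I}=\bar{\mathcal I}'$, each computed in its own DAG, and $\mathcal G$ and $\mathcal G'$ are $\bar{\mathcal I}$-Markov equivalent.
2. Suppose that Assumption 1 holds. Let $u\to v$ be an edge between $\mathcal L$ and $\bar{\mathcal I}$, and let $Z$ be whichever of these sets contains $v$. If
$$B^{(1)}_{u,Z}\big(\mathrm{Id}-B^{(1)}_{Z,Z}\big)^{-1}\mathbf e_v\ne0, \tag{2}$$
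then $u$ precedes $v$ in every maximizing order.
3. If $i\notin\mathrm{Fa}(\mathcal L)$, then for every positive value of $g_i$, some model on $\mathcal G$ that shares the equations of $\mathcal L$ produces the same recorded data.

The quantity in (2) is the total effect of $u$ on $v$ along paths inside $Z$. It is nonzero for positive weights and for almost all weights on $\mathcal G$. When it is nonzero for all such edges and the intervention adds no edges, Algorithm 1 refines the observational Markov equivalence class to the $\bar{\mathcal I}$-Markov equivalence class. If $\bar{\mathcal I}=\mathcal I$, this is the class that [1] obtains with common units.

### 4.3 Sample complexity

Every linked node can be cleared from a small marginal, however dense the rest of the graph is. The *size* of a nested pair is the cardinality of its larger set.

**Proposition 2.** Under Assumption 1, every node of $\mathcal L$ is a pivot of a matched pair of size at most $p_\Delta+2$. Suppose also that $[\Theta_S^{(1)}]_{tt}\ne[\Theta_S^{(2)}]_{tt}$ whenever $t\in\mathcal I\cap S$, as implied by the $\mathcal I$-faithfulness assumption of [1]. Then no node of $\bar{\mathcal I}$ is a pivot of any matched pair.

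Fix $s$ with $\min(p,p_\Delta+2)\le s\le p$, and compute increments from the two correlation matrices. We say that the model has *margin* $\varepsilon\in(0,1]$ if the following hold for nested pairs of size at most $s$:

- Each node of $\mathcal L$ is a pivot of a pair that has, at some node, $D=0$ and four increments of at least $3\varepsilon$.
- If a pair has a pivot in $\bar{\mathcal I}$ and four increments of at least $\varepsilon$ at some node, then $|D|\ge\varepsilon$ at that node.

Under the hypotheses of Proposition 2, some positive margin exists. Let $\hat{\mathcal L}$ consist of the pivots of all nested pairs of size at most $s$ that have, at some node, four estimated increments of at least $2\varepsilon$ and $|\hat D|<\varepsilon/2$.

**Theorem 4 (Sample complexity).** Let the noise be Gaussian, and let both correlation matrices have eigenvalues in $[1/\kappa,\kappa]$. There is a universal constant $c_0$ such that, with $n$ samples per dataset, each of the following holds with probability at least $1-\delta$.

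1. If the margin is $\varepsilon$ and $n\ge c_0\kappa^8\varepsilon^{-2}(s\log p+\log(2/\delta))$, then sample correlations give $\hat{\mathcal L}=\mathcal L$.
2. Suppose instead that $Y_i^{(\ell)}=f_i^{(\ell)}(X_i^{(\ell)})$ for unknown strictly monotone functions. If the margin is $\varepsilon$ and $n\ge c_0\kappa^6\varepsilon^{-2}s^2\log(2p/\delta)$, then the estimates $\sin(\pi\hat\tau_{ij}/2)$ based on Kendall's tau give $\hat{\mathcal L}=\mathcal L$.
3. Suppose that every nonzero increment, determinant, and correlation tested by Algorithm 1 on the population correlations has magnitude at least $\varepsilon$. If $n\ge c_0\kappa^8\varepsilon^{-2}(p+\log(2/\delta))$, then Algorithm 1 on sample correlations, with magnitudes below $\varepsilon/2$ treated as zero, returns the same set and order as in the population.

None of these statements needs an incoherence condition.

## 5 Worked example

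Consider the fork $2\leftarrow1\to3$ with $B_{12}=1$, $B_{13}=2$, and unit noise variances. The intervention raises the variance of node 1 to 2, and each dataset is then standardized. The squared correlations $(\rho_{12}^2,\rho_{13}^2,\rho_{23}^2)$ move from $(1/2,\,4/5,\,2/5)$ to $(2/3,\,8/9,\,16/27)$. The two nonzero squared partial correlations move from $(1/6,\,2/3)$ to $(2/11,\,8/11)$. Thus, every nonzero correlation and partial correlation changes.

In the order $(1,2,3)$, the recorded increments at node 1 are as follows.

| Regression | $\tilde q^{(1)}(1)$ | $\tilde q^{(2)}(1)$ | Ratio |
|---|---|---|---|
| $(1,\{1\})$ | 1 | 1 | 1 |
| $(2,\{1,2\})$ | 1 | 2 | 2 |
| $(3,\{1,2,3\})$ | 4 | 8 | 2 |

The last two regressions match, which leaves node 1 as the target. Their ratios at nodes 1, 2, and 3 are $2$, $3/2$, and $9/5$, which are the true variance ratios. The four orders that do not start with node 1 contain no match.

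## 6 Conclusion

We have shown that soft intervention targets in linear SEMs can be located without common units. The information lost about the targets is exactly the status of the non-targets that have no non-intervened parent, child, or sibling. The remaining non-targets also calibrate the two datasets on their families.

The results have three limitations. First, Assumption 1 excludes coordinated interventions, such as multiplying the noise variances of two adjacent nodes by exactly the same factor while keeping their weights. Second, the estimator with logarithmic sample size takes $p^{O(s)}$ time, while our guarantee for the faster Algorithm 1 needs a sample size linear in $p$. We have not obtained both advantages in one procedure. Third, the results are theoretical, and we report no experiments.

## References

[1] B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer, "Scalable intervention target estimation in linear models," *NeurIPS*, 2021.

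[2] J. Peters, P. Bühlmann, and N. Meinshausen, "Causal inference by using invariant prediction: identification and confidence intervals," *J. R. Stat. Soc. B*, 2016.

[3] Y. Wang, C. Squires, A. Belyaeva, and C. Uhler, "Direct estimation of differences in causal graphs," *NeurIPS*, 2018.

[4] A. Ghoshal, K. Bello, and J. Honorio, "Direct learning with guarantees of the difference DAG between structural equation models," arXiv:1906.12024.

[5] C. Squires, Y. Wang, and C. Uhler, "Permutation-based causal structure learning with unknown intervention targets," *UAI*, 2020.

[6] J. L. Gamella, A. Taeb, C. Heinze-Deml, and P. Bühlmann, "Characterization and greedy learning of Gaussian structural causal models under unknown interventions," arXiv:2211.14897.

[7] D. Bystrova and E. Devijver, "Constraint-based difference graph discovery in a linear setting," arXiv:2606.13947.

[8] T. Xu, A. Taeb, S. Küçükyavuz, and A. Shojaie, "Mixed-integer programming for causal discovery with unknown hard-intervention targets," arXiv:2611.01267.

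[9] T. Chen, K. Bello, F. Locatello, B. Aragam, and P. Ravikumar, "Identifying general mechanism shifts in linear causal representations," arXiv:2410.24059.

[10] H. Suhr, D. Kaltenpoth, and J. Vreeken, "Root cause analysis of measurement and mechanistic anomalies," arXiv:2601.23026.

[11] J. T. Leek et al., "Tackling the widespread and critical impact of batch effects in high-throughput data," *Nat. Rev. Genet.*, 2010.

[12] R. Cudeck, "Analysis of correlation matrices using covariance structure models," *Psychol. Bull.*, 1989.

[13] A. Reisach, C. Seiler, and S. Weichwald, "Beware of the simulated DAG! Causal discovery benchmarks may be easy to game," *NeurIPS*, 2021.

[14] W. Liu, "Structural similarity and difference testing on multiple sparse Gaussian graphical models," *Ann. Statist.*, 2017.

[15] L. Balzano and R. Nowak, "Blind calibration of sensor networks," *IPSN*, 2007.

[16] G. Raskutti and C. Uhler, "Learning directed acyclic graph models based on sparsest permutations," *Stat*, 2018.

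[17] R. Perry, J. von Kügelgen, and B. Schölkopf, "Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis," *NeurIPS*, 2022.

[18] H. Liu, F. Han, M. Yuan, J. Lafferty, and L. Wasserman, "High-dimensional semiparametric Gaussian copula graphical models," *Ann. Statist.*, 2012.

[19] K. Yang, A. Katcoff, and C. Uhler, "Characterizing and learning equivalence classes of causal DAGs under interventions," *ICML*, 2018.

[20] S. Skogestad and I. Postlethwaite, *Multivariable Feedback Control*, 2nd ed., Wiley, 2005.

[21] D. M. Chickering, "A transformational characterization of equivalent Bayesian network structures," *UAI*, 1995.

[22] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*, 2nd ed., MIT Press, 2000.

[23] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

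[25] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

## Appendix A: Theoretical analysis

Let $\mathbb R^S$ denote the vectors supported on $S$. In model $\ell$, norms and orthogonality refer to $\langle x,y\rangle_\ell=x^\top\Sigma^{(\ell)}y$. We use three standard facts about least squares.

**(R1)** The residual $r_{j,S}$ is the unique unit vector in $\mathbb R^S$ that is orthogonal to $\mathbb R^{S\setminus j}$ and positive at $j$. Hence, nested regressions have orthogonal residuals. Also, $r_{j,T}=r_{j,S}$ whenever $\operatorname{supp}r_{j,S}\subseteq T\subseteq S$.

**(R2)** The Schur complement formula gives $\Theta_S-\Theta_{S\setminus j}=r_{j,S}r_{j,S}^\top$. In particular, $q_{j,S}(i)=r_{j,S}(i)^2$.

**(R3)** The residuals of a topological order are the vectors $a_j^{(\ell)}$, and they form an orthonormal basis in model $\ell$. Hence, the two inner products agree on $N$. For $j\notin\mathcal I$, the vector $a_j$ is a clean residual with support $\mathrm{Fa}(j)$.

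**Proof of Proposition 1.** If both regressions are clean and both residuals are nonzero at $i$, they match by (R2).

Conversely, suppose that $(j,S)$ and $(j',S')$ match at $i$, with $S\subseteq S'\setminus j'$. Write
$$T_1=S\setminus j\ \subseteq\ T_2=S\ \subseteq\ T_3=S'\setminus j'\ \subseteq\ T_4=S'.$$
Fix a model $\ell$ and a target $t$, and suppress $\ell$ from the notation. Adding $z$ to the noise variance of $t$ in this model gives
$$\Sigma(z)=\Sigma+zuu^\top,\qquad u=(\mathrm{Id}-B^\top)^{-1}\mathbf e_t .$$
By the matrix determinant lemma,
$$d_b(z)\triangleq\det\Sigma(z)_{T_b,T_b}=d_b(0)(1+h_bz),\qquad h_b\triangleq u^\top\Theta_{T_b}u,$$
where an empty determinant equals 1. By (R2),
$$0\le h_1\le h_2\le h_3\le h_4,\qquad h_2-h_1=(u^\top r_{j,S})^2,\qquad h_4-h_3=(u^\top r_{j',S'})^2. \tag{3}$$

Since $q_{j,S}(i)=[\Theta_S]_{ij}^2/[\Theta_S]_{jj}$, Cramer's rule expresses the two increments as
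$$\frac{f(z)^2}{d_1(z)d_2(z)}\qquad\text{and}\qquad\frac{\tilde f(z)^2}{d_3(z)d_4(z)} .$$
Here $f$ and $\tilde f$ are minors of $\Sigma(z)$, and both are nonzero at $z=0$. By Assumption 1, $D$ remains zero as $z$ varies. The increments of the other model stay fixed and positive, so the ratio of the two displayed functions is a constant $c>0$. Therefore,
$$c\,d_1d_2d_3d_4=\big(f\,d_3d_4/\tilde f\big)^2$$
as rational functions of $z$.

It follows that every root of $d_1d_2d_3d_4$ has even multiplicity. Thus, each nonzero value occurs an even number of times among $h_1,\dots,h_4$. The same holds for zero, because there are four terms. As the terms are sorted, $h_1=h_2$ and $h_3=h_4$. By (3), $u^\top r_{j,S}=u^\top r_{j',S'}=0$.

We have $u^\top a_v=\mathbb 1\{v=t\}/\sigma_t$. Hence, neither residual has a component along $a_t$. Since $t$ and $\ell$ were arbitrary, all four residuals lie in $N$.

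Finally, $r^{(1)}_{j,S}$ and $r^{(2)}_{j,S}$ are unit vectors in $N\cap\mathbb R^S$, and both are orthogonal to $N\cap\mathbb R^{S\setminus j}$ under the common inner product on $N$. The latter space has codimension one in the former, and both vectors are positive at $j$. They are therefore equal. The same argument applies to $(j',S')$. ∎

The next lemma is a form of the fact that the relative gain array of a triangular matrix is the identity [20].

**Lemma 1.** In model 1, suppose that the residuals of an order $\pi$ with pivots in $Z$ span the same subspace as the residuals of an order $\pi'$ with pivots in $Z'$. Then $Z=Z'$.

*Proof.* Let $r_j$ be the residuals of $\pi$. The orthogonal projector onto the subspace is $P=\sum_{j\in Z}r_jr_j^\top\Sigma^{(1)}$. We have $r_j(i)=0$ when $i$ follows $j$, and $(\Sigma^{(1)}r_j)(i)=0$ when $i$ precedes $j$. Since $r_j$ has unit norm, $r_j(i)(\Sigma^{(1)}r_j)(i)=\mathbb 1\{i=j\}$. Thus, $P_{ii}=\mathbb 1\{i\in Z\}$. The projector depends only on the subspace. ∎

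**Lemma 2.**

(a) If $N$ is an orthogonal direct sum of subspaces with pairwise disjoint supports, then every clean residual lies in one of them.

(b) If $r$ is a clean residual with pivot $j\in\mathcal L$, then the support of some vector in $N\cap r^\perp$ meets the support of $r$.

*Proof.* (a) Decompose the clean residual $r$ of $(j,S)$ along the sum. The components have disjoint supports, so all lie in $\mathbb R^S$ and only one is nonzero at $j$. Any other component $x$ lies in $\mathbb R^{S\setminus j}$. Hence, $\|x\|^2=\langle r,x\rangle=0$.

(b) Otherwise, (a) applies to $N=\mathbb Rr\oplus(N\cap r^\perp)$. Since $a_j$ and $r$ are both nonzero at $j$, we get $a_j\in\mathbb Rr$. Every other non-target vector $a_v$ then lies in $N\cap r^\perp$, so $\mathrm{Fa}(v)\cap\mathrm{Fa}(j)=\emptyset$. This contradicts $j\in\mathcal L$. ∎

**Proof of Theorem 1.** Join two non-targets when their families meet. For each connected component $A$ of this graph, let $N_A=\operatorname{span}\{a_j:j\in A\}$. These spaces decompose $N$ as in Lemma 2(a). The set $\mathcal L$ is the union of the components with at least two nodes.

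By Proposition 1, the residuals of a matched pair are clean and have intersecting supports. They therefore lie in the same $N_A$. They are orthogonal, so $|A|\ge2$. This shows that
$$\text{every matched residual lies in }N_{\mathcal L}\triangleq\operatorname{span}\{a_j:j\in\mathcal L\}. \tag{4}$$

The residuals of an order are orthonormal, so $|M(\pi)|\le|\mathcal L|$. If equality holds, the matched residuals span $N_{\mathcal L}$, and Lemma 1 with a topological order as $\pi'$ gives $M(\pi)=\mathcal L$. A topological order attains equality, since every linked node is matched there by (R3).

For a maximizing order, the matched residuals span $N_{\mathcal L}$, so the union of their supports is $\mathrm{Fa}(\mathcal L)$. Each has $q^{(1)}=q^{(2)}$, and hence $\tilde q^{(2)}(i)/\tilde q^{(1)}(i)=g_i$ on its support. ∎

**Restricted SEMs.** Fix a topological order of $\mathcal G$. For $v\in S$, let $b_v^{(\ell)}$ be the residual of $v$ on its predecessors within $S$. These vectors describe the restricted SEMs on $S$. We call $S$ *regular* if $b_t^{(\ell)}=a_t^{(\ell)}$ for all targets $t\in S$ and both $\ell$, and $b_v$ is clean for all non-targets $v\in S$. The set $[p]$ is regular, as is every initial segment of a regular set. For regular $S$, put $K_S\triangleq\mathrm{Fa}(\mathcal I\cap S)\subseteq S$.

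**Lemma 3.** Let $S$ be regular and $j\in S$.

(a) The regression $(j,S)$ is clean if and only if $j\notin K_S$.

(b) If $j\notin K_S$, then $S\setminus j$ is regular.

(c) If $b_v^{(\ell)}(j)=0$ for all $v\neq j$ and both $\ell$, then $S\setminus j$ is regular, with the same remaining vectors $b_v^{(\ell)}$.

*Proof.* (a) By (R2), $\Theta_S^{(\ell)}\mathbf e_j=\sum_{v\in S}b_v^{(\ell)}(j)\,b_v^{(\ell)}$. If $j\notin K_S$, only non-targets contribute, so this column is common to the two models and lies in $N$. If $j\in K_S$, then in some model it has a nonzero component along a target vector $a_t^{(\ell)}$, and it is not in $N$.

(b) Target residuals vanish at $j$, so they are unchanged by (R1). Residuals of nodes preceding $j$ are also unchanged. Let $v$ be a non-target following $j$, and let $P$ be the initial segment of $S$ ending at $v$. Neither $v$ nor $j$ is in $K_P$. By (a), columns $v$ and $j$ of $\Theta_P$ are common to the two models and lie in $N$. The same is then true of
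$$\Theta_{P\setminus j}\mathbf e_v=\Theta_P\mathbf e_v-\frac{[\Theta_P]_{jv}}{[\Theta_P]_{jj}}\,\Theta_P\mathbf e_j .$$

(c) This follows from (R1). ∎

**Proof of Theorem 2.** Call the deletion of $j$ from a regular set $S$ *safe* if $S\setminus j$ is regular and, when $j$ is a non-target, $(j,S)$ is clean. We construct a branch of the search whose deletions are all safe.

*Peeling is safe.* Let $S$ be regular and $j\in C(S)$. If $j$ satisfies the first rule of Step 1, then $j\notin K_S$ by Proposition 1 and Lemma 3(a). If it satisfies the second rule, the covariances on $S$ are block diagonal with $\{j\}$ as a block, so Lemma 3(c) applies. In that case, $j\notin K_S$ unless $j$ is a target. Lying outside $K_S$ and being uncorrelated with the remaining nodes both persist under further deletions. Hence, deleting $C(S)$ in any order is safe.

*Peeling leaves few nodes.* Let $j\in S\setminus(K_S\cup C(S))$, and let $j'\ne j$ be any node of $S\setminus K_S$. By Lemma 3, $(j,S)$ and $(j',S\setminus j)$ are clean. They do not match, so their residuals have disjoint supports. In particular, $[\Theta_S]_{jj'}=0$, and (R2) gives $r_{j',S\setminus j}=r_{j',S}$. Therefore,
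$$\operatorname{supp}r_{j,S}\cap\operatorname{supp}r_{j',S}=\emptyset. \tag{5}$$
Since $j$ fails the second rule, the support of $r_{j,S}$ contains a node other than $j$. By (5), that node lies in $K_S$, and different choices of $j$ give different nodes. Thus,
$$|S\setminus C(S)|\le2|K_S|. \tag{6}$$

*Some safe move deletes a target.* Let $S$ be regular and nonempty, with $C(S)=\emptyset$. By (6), it contains a target. Let $t$ be its last target in the topological order, and let $A$ be the set of nodes of $S$ that follow $t$. Then $A\cap K_S=\emptyset$.

By (5), the residuals $r_{j,S}$ for $j\in A$ have pairwise disjoint supports. Each therefore vanishes on $A\setminus j$ and equals $b_j$ by (R1). At most one of them is nonzero at $t$. If such a node $j$ exists, we delete it, which is safe by Lemma 3(a) and (c). No remaining vector $b_v^{(\ell)}$ with $v\neq t$ involves $t$, so deleting $t$ is safe by Lemma 3(c). Consequently, at most $k$ moves delete all nodes safely.

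*The resulting order is optimal.* In this order $\pi$, all non-target residuals are clean, so they form an orthonormal basis of $N$. For $j\in\mathcal L$, the other members of this basis span $N\cap r_j^\perp$. By Lemma 2(b), the support of one of them meets that of $r_j$, and the two regressions match. Hence, $\mathcal L\subseteq M(\pi)$, and $\pi$ is a maximizer by Theorem 1. The order selected in Step 3 is then also a maximizer.

*Running time.* Computing $C(S)$ takes $O(|S|^3)$ operations. We invert once per dataset, obtain each $\Theta_{S\setminus j}$ from (R2), and test all triples $(j,j',i)$. By (6), the first round leaves $m\le\min(p,2p_\Delta)$ nodes. Each state of the search has at most $m^2$ moves, and each move costs $O(m^4)$.

The regressions of the first round are shared by all candidates. They are computed and compared with one another once, in $O(p^3)$ operations. Each candidate has $m$ further regressions, supported on $m$ nodes, so scoring it costs $O(pm^2)$. The search tree has $O(m^{2k})$ vertices, which gives the stated bound. ∎

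**Proof of Theorem 3.** We prove the parts in reverse order.

*Part 3.* Multiply $X_i^{(2)}$ by $c>0$ and divide $\lambda_i^{(2)}$ by $c$. This preserves the recorded data and multiplies $g_i$ by $c^2$. It changes only the equations of nodes whose families contain $i$, and none of these nodes is in $\mathcal L$.

*Part 2.* Work in model 1, and let $\pi$ be a maximizing order. Its residuals with pivots in $\mathcal L$ span $N_{\mathcal L}$. Taking orthogonal complements, its other residuals span $\operatorname{span}\{a_j:j\in\bar{\mathcal I}\}$. In either case,
$$x\triangleq(\mathrm{Id}-B)_{[p],Z}\,(\mathrm{Id}-B_{Z,Z})^{-1}\mathbf e_v$$
is a combination of residuals of $\pi$ with pivots in $Z$. The vector $x$ is nonzero at the last pivot used in this combination, and it vanishes at all later nodes. Since $x_Z=\mathbf e_v$, that pivot is $v$. By (2), $x(u)\ne0$. Hence, $u$ precedes $v$.

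*Part 1, sufficiency.* We first show that $\mathcal R(\mathcal G,\mathcal I)=\mathcal R(\mathcal G,\bar{\mathcal I})$. The inclusion $\subseteq$ follows by taking limits. For the reverse inclusion, it suffices to consider a model with targets $\bar{\mathcal I}$ whose weights are all nonzero in both environments. For $j\in\bar{\mathcal I}\setminus\mathcal I$ and $i\in\mathrm{Fa}(j)$, put
$$c_i=a_j^{(2)}(i)/a_j^{(1)}(i),$$
and put $c_i=1$ at all other nodes. This is well defined, because these families are disjoint from one another. They are also disjoint from $\mathrm{Fa}(\mathcal L)$.

Replace $X_i^{(2)}$ by $c_iX_i^{(2)}$ and compensate in the gains. The weight of $i\to j$ becomes $c_jB^{(2)}_{ij}/c_i=B^{(1)}_{ij}$, and the noise standard deviation of $j$ becomes $c_j\sigma_j^{(2)}=\sigma_j^{(1)}$. The equations of $\mathcal L$ are untouched. Only equations in $\mathcal I$ now differ, which proves the inclusion.

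It remains to show that $\mathcal R(\mathcal G,T)=\mathcal R(\mathcal G',T)$ for $T$-Markov equivalent DAGs. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. By [21, Theorem 2], Markov equivalent DAGs are connected by reversals of covered edges, using only edges on which they disagree. Each reversed edge therefore has both endpoints in $T$ or neither.

Under either orientation of a covered edge, the two equations parametrize an unrestricted regression of $(X_u,X_v)$ on their common parents, with an unrestricted positive definite error covariance. The new parameters of these equations depend only on their old parameters. Thus, a reversal preserves both covariances, and two shared equations remain shared.

*Part 1, necessity.* Suppose that the two sets equal $\mathcal R$. Their projections onto the first covariance are the Gaussian models of $\mathcal G$ and $\mathcal G'$. Every DAG has a faithful Gaussian distribution [22], so the DAGs are Markov equivalent.

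For $(\mathcal G,\mathcal I)$, consider the parameters with nonzero weights that satisfy Assumption 1 and all inequalities (2). They form a dense semialgebraic set. By the Tarski–Seidenberg theorem, their image $U$ is a dense semialgebraic subset of $\mathcal R$. Define $U'$ in the same way for $(\mathcal G',\mathcal I')$.

A nonempty semialgebraic set satisfies $\dim(\overline U\setminus U)<\dim U$ [23, Proposition 2.8.13]. If $U$ and $U'$ were disjoint, each would therefore have smaller dimension than the other. Hence, they share a covariance pair. Take a maximizing order for this pair. Theorem 1 gives $\bar{\mathcal I}=\bar{\mathcal I}'$. By Part 2, both DAGs orient every edge with exactly one endpoint in this set according to that order. ∎

**Proof of Proposition 2.** Let $j\in\mathcal L$ and $W=S_\Delta\cup\{j\}$. By Lemma 3(b), every superset of $S_\Delta$ is regular. Consider the vectors $b_v$ of the restricted SEM on $W$ for $v\in W\setminus\mathcal I$, together with the residuals $r_{x,W\cup\{x\}}$ for $x\notin W$. They are all clean, by regularity and Lemma 3(a). They are linearly independent, since the $b_v$ are orthonormal and each remaining vector has its own coordinate outside $W$. There are $p-|\mathcal I|$ of them, so they form a basis of $N$.

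Every other regression in this list is nested with that of $b_j$. The other vectors therefore span $N\cap b_j^\perp$. By Lemma 2(b), one of these regressions matches that of $b_j$. The size of this pair is at most $|W|+1\le p_\Delta+2$.

For the second statement, a matched regression $(v,S)$ is clean, so $[\Theta_S^{(1)}]_{vv}=[\Theta_S^{(2)}]_{vv}$. This excludes $v\in\mathcal I$. By (4), $v\in\mathrm{Fa}(\mathcal L)$, which excludes unlinked non-targets. ∎

**Proof of Theorem 4.** Put $\eta=\varepsilon/(50\kappa^3)$. Suppose that both estimated correlation matrices satisfy
$$\|\hat R_{S,S}-R_{S,S}\|_2\le\eta\qquad\text{for all }|S|\le s. \tag{7}$$
The inverses of these submatrices then have error at most $2\kappa^2\eta$, so each increment has error at most $4\kappa^2\eta\le\kappa$. Population increments lie in $[0,\kappa]$. Each determinant therefore has error at most
$$2\big(2\kappa\cdot4\kappa^2\eta+(4\kappa^2\eta)^2\big)\le24\kappa^3\eta<\varepsilon/2 .$$
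The first margin condition now gives $\mathcal L\subseteq\hat{\mathcal L}$, and the second gives $\hat{\mathcal L}\subseteq\mathcal L$. If (7) holds with $s=p$, then under the hypothesis of Part 3 every test in Algorithm 1 has its population outcome. It remains to establish (7).

*Parts 1 and 3.* Sample correlations do not depend on the offsets or on the magnitudes of the gains, so we may assume unit variances. For an $s$-dimensional Gaussian vector with covariance $R$ and $n\ge s+w$, the sample covariance has spectral error at most $c\|R\|_2\sqrt{(s+w)/n}$ with probability at least $1-2e^{-w}$, where $c$ is universal [24, Section 4.7]. Centering costs one sample. Applying the same bound to single coordinates shows that normalization by the sample variances changes only the constant.

A union bound over the at most $p^s$ sets of size $s$, the $p$ coordinates, and the two datasets gives (7) under the sample size in Part 1. For Part 3, we apply the bound to the full matrices, whose error dominates that of every principal submatrix.

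*Part 2.* Strictly monotone maps preserve Kendall's tau up to signs, and these signs act as gains. For Gaussian variables, $R_{ij}=\sin(\pi\tau_{ij}/2)$; see [18]. Hoeffding's inequality for U-statistics [25] gives
$$\mathbb P(|\hat\tau_{ij}-\tau_{ij}|>x)\le2\exp\big(-\lfloor n/2\rfloor x^2/2\big).$$
Take $x=2\eta/(\pi s)$ and a union bound over all entries. Under the stated sample size, every correlation has error at most $\eta/s$ with probability at least $1-\delta$. This implies (7). ∎
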